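\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Net}{\mathcal{A}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Ker}{\mathcal{N}}
\newcommand{\oC}{{\bar C}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Prox}{\mathrm{Prox}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Frame Shrinkage with Feedback as Proximity Operator:\\ A Characterization}
\author{Claude}
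\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hasannasab et al.\ showed that $T^\dagger\,\Prox\,T$ is a proximity operator for a suitable inner product.
We determine all well-posed linear networks with this property.
Let finitely many proximity operators on real Hilbert spaces be joined by arbitrary bounded linear operators, with feedback allowed.
After an explicit reduction, the network is a proximity operator for every choice of its nodes if and only if
a block diagonal scaling makes its matrix self-adjoint and two operator inequalities hold.
In this case we find all inner products which serve every choice, and the underlying convex function.
Otherwise, a generic choice of the nodes gives an operator which is a proximity operator for no equivalent inner product.
Bregman distances admit no further networks, and in finite dimensions neither do smooth, strictly convex norms.
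For scalar nodes and a fixed inner product, it is enough to test soft shrinkage with biases.
\end{abstract}

\section{Introduction}

Frame shrinkage is rarely applied just once.
It appears as the denoising step of iterative algorithms and as a layer of neural networks, and one would like to know whether the result still solves a convex variational problem.
For a single application this is settled.
Following Geppert and Plonka \cite{GP}, Hasannasab et al.\ \cite{H19} proved that $T^\dagger\,\Prox\,T$ is a proximity operator for the norm $\|T\cdot\|$,
whenever $\Prox$ is a proximity operator and $T$ is bounded and injective with closed range.
In \cite{H20}, injectivity was dropped and a bias was added.
Weighted sums $\sum_i\omega_iT_i^*\,\Prox_i\,T_i$ are covered by Combettes \cite[Prop.~3.9]{C18} and have led to the theory of proximal compositions and mixtures \cite{BuC,C23}.

The operators $T^\dagger\,\Prox\,T$ and these sums are instances with $W=0$ of
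\begin{equation}\label{eq:net}
F_P(x)=Rx+Lz,\qquad z=P(a),\qquad a=Tx+Wz,
\end{equation}
where $P=(P_1,\dots,P_m)$ acts blockwise by proximity operators and $R,L,T,W$ are linear.
Triangular $W$ gives multilayer networks with arbitrary skip connections.
General $W$ gives fixed points of shrinkage iterations and equilibrium networks \cite{EG,WK}.
Sufficient conditions linking such equilibria to convex problems can be found in \cite{RWM,Xie}.
On the negative side, compositions tend to destroy the symmetry of the derivative, see \cite[Ex.~3.5]{C18} and, for feed-forward networks, \cite{Sar}.
The Douglas--Rachford operator of two symmetric linear relations is generically not a proximity operator \cite{BSW}.
These negative results keep the inner product fixed, whereas the point of \cite{H19} is that it may be changed.

In this paper, we extend the theorem of \cite{H19} to a necessary and sufficient condition for all well-posed networks \eqref{eq:net}, in Hilbert spaces of any dimension.
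We first delete superfluous nodes and merge each group of nodes with one scalar input and one scalar output into a single node.
Then $F_P$ is a proximity operator for the inner product $\langle M\cdot,\cdot\rangle$ and every $P$ if and only if
\[
\begin{pmatrix}M&0\\0&\Lambda\end{pmatrix}\begin{pmatrix}R&L\\T&W\end{pmatrix}\ \text{ is self-adjoint},\qquad 0\le MF_-,\qquad MF_+\le M,
\]
where $\Lambda$ assigns a nonzero weight to each node, and $F_\pm$ are two linear operators determined by the signs of the weights.
Both signs can occur.
If the condition fails for all $M$, then it does not help to adapt the inner product to $P$, or to replace it by a Bregman distance.
If it holds, then $F_P$ is a shrinkage $\mathbf T^\dagger\,\prox_{\mathbf g}\,\mathbf T$ in an enlarged and renormed coefficient space, with $\mathbf T$ independent of $P$ and an explicit separable function $\mathbf g$.
Our setting does not include rules such as $(\prox_f,\prox_g)\mapsto\prox_{f+g}$, which are not defined for all inputs.

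The main work lies in the necessity.
That a symmetric coupling produces a potential is the classical reciprocity principle of circuit theory, and our potential is of the type used in \cite{BM,Hop}.
A converse for transfer functions of one variable is the existence of signature symmetric realizations, see \cite{Wil}.
Blocks of rank one are also known as the obstruction to recovering a matrix from its principal minors \cite{Loe}.
The use of Baire category for this kind of question goes back to \cite{BSW}.

Section~\ref{sec:prelim} collects facts on proximity operators and two lemmas on their behavior at small scales.
Section~\ref{sec:net} contains the reduction, the main theorem and the formula for the convex function, followed by the case of soft shrinkage.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are real and need not be separable.
We write $\Ran$ and $\Ker$ for range and kernel, and $(u\otimes v)x\coloneqq\langle v,x\rangle u$.
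An inequality between operators includes the statement that both are self-adjoint.
A \emph{metric} on $\HH$ is an operator $M\in\mathcal B(\HH)$ with $M\ge\varepsilon I$ for some $\varepsilon>0$.
The space $\HH$ with inner product $\langle M\cdot,\cdot\rangle$ and norm $\|\cdot\|_M$ is denoted by $\HH_M$.
Every equivalent inner product arises in this way.
For $f$ in the set $\Gamma_0(\HH)$ of proper, convex, lower semi-continuous functions, with conjugate $f^*$, let
\[
\prox^M_f(x)\coloneqq\argmin_{y\in\HH}\Bigl\{\tfrac12\|x-y\|_M^2+f(y)\Bigr\},\qquad \prox_f\coloneqq\prox_f^I .
\]
The next theorem combines \cite{Mor}, \cite[Thm.~18.15]{BC} and \cite{Bar}, see also \cite[Sects.~2 and 3.2]{C18}.

\begin{thm}\label{thm:moreau}
For $F\colon\HH\to\HH$ the following are equivalent:
\\ i) $F$ is a proximity operator.
\\ ii) $F$ is nonexpansive and the gradient of a convex function.
\\ iii) $F=\nabla\Phi$, where both $\Phi$ and $\frac12\|\cdot\|^2-\Phi$ are convex.
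\\ iv) $\sum_{k=1}^n\langle x_k-Fx_k,Fx_k-Fx_{k+1}\rangle\ge0$ for all $n\ge2$ and all $x_1,\dots,x_n$, where $x_{n+1}=x_1$.
\end{thm}

For $n=2$, condition iv) is firm nonexpansiveness.
By the theorem, the class of proximity operators is stable under pointwise limits, shifts of the argument, addition of constants, and the dilations
\[
F^t\coloneqq t^{-1}F(t\,\cdot),\qquad t>0.
\]
A bounded linear operator $F$ is a proximity operator on $\HH_M$ if and only if $0\le MF\le M$.
The proximity operators on $\R$ are the nondecreasing nonexpansive functions.
The result that we extend reads as follows \cite[Thms.~3.1, 3.2]{H19}, see also \cite[Thms.~3.3, 3.4]{H20}.

\begin{thm}\label{thm:source}
Let $T\in\mathcal B(\HH,\KK)$ be injective with closed range, $M=T^*T$, $T^\dagger=M^{-1}T^*$ and $g\in\Gamma_0(\KK)$.
Then $T^\dagger\,\prox_g\,T=\prox^M_f$ with
$f(y)=\inf_{\zeta\in\Ker(T^*)}\{g(Ty+\zeta)+\frac12\|\zeta\|^2\}$.
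\end{thm}

From now on, $\KK=\KK_1\oplus\dots\oplus\KK_m$ with $\KK_i\ne\{0\}$.
Let $\PP$ be the set of all maps $P(a)=(P_1a_1,\dots,P_ma_m)$ with proximity operators $P_i$ on $\KK_i$, and let $\PP_0\coloneqq\{P\in\PP:P(0)=0\}$.
Both sets are complete for the distance $d(P,Q)\coloneqq\sum_{n\ge1}2^{-n}\sup_{\|a\|\le n}\|Pa-Qa\|$, which induces uniform convergence on bounded sets, cf.\ \cite{PW}.
Let $\mathcal S$ be the Banach space of bounded, self-adjoint, block diagonal operators on $\KK$.
The linear members of $\PP$ form the set $\DD\coloneqq\{D\in\mathcal S:0\le D\le I\}$.

Our first lemma says that a generic proximity operator imitates any given one at suitable small scales.

\begin{lemma}\label{lem:generic}
For $Q\in\PP_0$, let $\mathcal G_Q$ be the set of all $P\in\PP_0$ such that $P^{t_k}\to Q$ for some sequence $t_k\to0$.
Then $\mathcal G_Q$ is a dense $G_\delta$ subset of $\PP_0$.
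\end{lemma}

\begin{proof}
We have $\mathcal G_Q=\bigcap_kO_k$ with the open sets $O_k\coloneqq\bigcup_{0<t<1/k}\{P:d(P^t,Q)<1/k\}$.
By Baire's theorem, it suffices to show that each $O_k$ is dense.

Let $P\in\PP_0$, $n\in\N$ and $t\coloneqq e^{-3n}$.
Fix a smooth $\eta\colon\R\to[0,1]$ which is $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$.
On $\KK_i$, put $\chi(a)\coloneqq\eta(n^{-1}\log\|a\|)$ and $\chi(0)\coloneqq1$.
Then $\|\nabla\chi(a)\|\le\kappa/(n\|a\|)$ and $\|\nabla^2\chi(a)\|\le\kappa/(n\|a\|^2)$ with $\kappa$ depending only on $\eta$.
Let $\Phi$ and $\Psi$ be the potentials of $P_i$ and $Q_i^{1/t}$ which vanish at $0$.
They satisfy $|\Psi(a)-\Phi(a)|\le\|a\|^2$ and $\|\nabla\Psi(a)-\nabla\Phi(a)\|\le2\|a\|$.
Along any line with unit speed, $\Theta\coloneqq\chi\Psi+(1-\chi)\Phi$ has a locally Lipschitz derivative, and almost everywhere
\[
\Theta''=\chi\Psi''+(1-\chi)\Phi''+2\chi'(\Psi'-\Phi')+\chi''(\Psi-\Phi)\in[-\delta,1+\delta],\qquad\delta\coloneqq5\kappa/n .
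\]
By Theorem~\ref{thm:moreau} iii), $\hat P_i\coloneqq(\nabla\Theta+\delta I)/(1+2\delta)$ is a proximity operator, and it vanishes at $0$.
For $\|a\|>e^{-n}$ it agrees with $(P_i+\delta I)/(1+2\delta)$, and otherwise $\|\hat P_ia-P_ia\|\le2e^{-n}$.
Moreover, $\hat P_i^t$ agrees with $(Q_i+\delta I)/(1+2\delta)$ for $\|a\|<e^n$.
Hence $\hat P\to P$ and $\hat P^t\to Q$ as $n\to\infty$.
\end{proof}

We call $c\colon\HH\times\HH\to\R$ a \emph{divergence with metric $M$} if
\[
c(x,y)=\tfrac12\|x-y\|_M^2+o(\|x\|^2+\|y\|^2)\qquad\text{as }(x,y)\to0 .
\]
An example is the Bregman distance, in either order of its arguments, of a function whose Hessian at $0$ is a metric.
We say that $F$ is a \emph{proximity operator for $c$} if there is $f\in\Gamma_0(\HH)$ such that $F(x)$ minimizes $c(x,\cdot)+f$ for every $x$.

\begin{lemma}\label{lem:div}
Let $F$ be a Lipschitz continuous proximity operator for a divergence with metric $M$, and let $F(0)=0$.
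If $t_k\to0$ and $F^{t_k}$ converges pointwise, then the limit is a proximity operator on $\HH_M$.
\end{lemma}

\begin{proof}
Since $0$ minimizes $c(0,\cdot)+f$, the value $f(0)$ is finite and $f(0)\le f(sy)+O(s^2)$ for every $y$ as $s\downarrow0$.
By convexity, $0$ minimizes $f$.
Thus $p\coloneqq\prox^M_f$ satisfies $\|px\|=O(\|x\|)$.
Strong convexity and the minimality of $Fx$ give
\[
\tfrac12\|Fx-px\|_M^2\le\bigl(\tfrac12\|x-Fx\|_M^2+f(Fx)\bigr)-\bigl(\tfrac12\|x-px\|_M^2+f(px)\bigr)\le o(\|x\|^2).
\]
So the limit of $F^{t_k}$ is also the pointwise limit of the proximity operators $p^{t_k}$ on $\HH_M$.
\end{proof}

\section{On the interplay between proximity operators and linear networks}\label{sec:net}

A \emph{network} with nodes $1,\dots,m$ is an operator
\[
\Net=\begin{pmatrix}R&L\\T&W\end{pmatrix}\in\mathcal B(\HH\oplus\KK).
\]
We allow $m=0$.
The network is \emph{well-posed} if there is $\gamma>0$ with
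\begin{equation}\label{eq:wp}
\|a\|\le\gamma\|a-WDa\|\qquad\text{for all }a\in\KK,\ D\in\DD.
\end{equation}
This holds, for instance, if $\|W\|<1$ or if $W$ is strictly block triangular.
In finite dimensions, it just says that \eqref{eq:net} is uniquely solvable for all linear $P\in\PP$, cf.\ \cite{EG}.
We first remove the redundant parts of a network, then prove the main result, and finally turn to soft shrinkage.

\subsection{Reduction of Networks}

\begin{lemma}\label{lem:wp}
Let $\Net$ be well-posed and $P\in\PP$.
Then \eqref{eq:net} has a unique solution, which is Lipschitz continuous in $x$ and, for fixed $x$, continuous in $P$.
For any $x,x'\in\HH$ there is $D\in\DD$ with
\begin{equation}\label{eq:secant}
F_P(x)-F_P(x')=F_D(x-x'),\qquad\text{where}\quad F_D=R+LD(I-WD)^{-1}T .
\end{equation}
\end{lemma}

\begin{proof}
Given $a,a'\in\KK$, let $w\coloneqq Pa-Pa'$.
Put $D_i\coloneqq w_i\otimes w_i/\langle w_i,a_i-a_i'\rangle$ if $w_i\neq0$, and $D_i\coloneqq0$ otherwise.
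Firm nonexpansiveness gives $D\in\DD$, and $Pa-Pa'=D(a-a')$.
By \eqref{eq:wp}, each map $I-tWP$ with $t\in[0,1]$ is therefore injective with a $\gamma$-Lipschitz inverse on its range.
Suppose that it is onto for some $t$, and let $|s-t|\gamma\|W\|<1$.
Then $a\mapsto(I-tWP)^{-1}(b+(s-t)WPa)$ is a contraction for every $b$, so that $I-sWP$ is onto.
Starting from $t=0$, we reach $t=1$ in finitely many steps.
This proves unique solvability, Lipschitz continuity and \eqref{eq:secant}.
Finally, the solutions $a,a'$ for $P,Q$ and the same $x$ satisfy $\|a-a'\|\le\gamma\|W\|\,\|Pa'-Qa'\|$.
\end{proof}

For $\HH=\KK_1=\KK_2=\R$, the map $P_2\circ P_1$ is always a proximity operator, although $W$ has no symmetry.
Such scalar parts can be hidden inside any network, so we have to identify them first.
Let $C$ be a nonempty set of nodes with complement $\oC$.
It is connected to the rest of the network through the blocks
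\[
\mathrm{In}_C\coloneqq\begin{pmatrix}T_C&W_{C\oC}\end{pmatrix},\qquad
\mathrm{Out}_C\coloneqq\begin{pmatrix}L_C\\W_{\oC C}\end{pmatrix}.
\]
We call $C$ \emph{idle} if one of them is zero, and \emph{thin} if both have rank one.
The network is \emph{reduced} if it has no idle set and every thin set consists of a single node $i$ with $\dim\KK_i=1$.

\begin{lemma}\label{lem:red}
Every well-posed network $\Net$ can be transformed in finitely many steps into a well-posed reduced network $\tilde\Net$ on the same space $\HH$ such that:
\\ i) every $F_P$ differs by a constant from some $\tilde F_{\tilde P}$, $\tilde P\in\tilde\PP$;
\\ ii) every $\tilde F_{\tilde D}$, $\tilde D\in\tilde\DD$, is a norm limit of operators $F_D$, $D\in\DD$.
\end{lemma}

\begin{proof}
It suffices to treat one set $C$ which violates the definition.
Indeed, each step below lowers the number of nodes plus the number of nodes of dimension greater than one.
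Choosing $D_\oC=0$ and $a_\oC=W_{\oC C}D_Ca_C$ shows that $W_{CC}$ satisfies \eqref{eq:wp}, and likewise for $W_{\oC\oC}$.
Let $\Net_0$ be the compression of $\Net$ to $\HH\oplus\KK_\oC$.

1.~Let $C$ be idle.
Then its contribution $\mathrm{Out}_Cz_C$ to $(F_P(x),a_\oC)$ does not depend on $x$, and vanishes for linear $P$.
Shifts of the argument preserve proximity operators, so $\tilde\Net\coloneqq\Net_0$ satisfies i) and ii).

2.~Let $C$ be thin, say $\mathrm{In}_C=p\otimes\ell$ and $\mathrm{Out}_C=r\otimes q$.
It receives the number $s=\langle\ell,(x,z_\oC)\rangle$ and contributes $\varphi(s)r$, where
\[
\varphi(s)\coloneqq\langle q,z_C\rangle,\qquad z_C=P_C(sp+W_{CC}z_C).
\]
For linear $P_C=D_C$, the function $\varphi$ has slope $\sigma(D_C)\coloneqq\langle q,D_C(I-W_{CC}D_C)^{-1}p\rangle$.
These slopes fill a bounded interval containing $0$, with end points $\alpha\le\beta$.
By \eqref{eq:secant}, applied to this scalar network, the difference quotients of $\varphi$ lie in $[\alpha,\beta]$ for every $P_C$.
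If $\alpha=\beta$, then $\varphi$ is constant and we proceed as in Step~1.
Otherwise, $\varphi(s)=\alpha s+(\beta-\alpha)\pi(s)$ with a proximity operator $\pi$ on $\R$.
We replace $C$ by one scalar node and set
\[
\tilde\Net\coloneqq\begin{pmatrix}\Net_0+\alpha\,r\otimes\ell&(\beta-\alpha)r\\ \langle\ell,\cdot\rangle&0\end{pmatrix}\qquad\text{on }(\HH\oplus\KK_\oC)\oplus\R .
\]
To check \eqref{eq:wp}, let $\tilde D=(D_\oC,\theta)$ with $0<\theta<1$ and $(b_\oC,b_0)\coloneqq(I-\tilde W\tilde D)(a_\oC,s)$.
Choose $D_C$ with $\sigma(D_C)=\alpha+(\beta-\alpha)\theta$ and put $a_C\coloneqq s(I-W_{CC}D_C)^{-1}p$.
Then
\[
(a-WDa)_\oC=b_\oC-\alpha b_0r_\oC,\qquad(a-WDa)_C=b_0p,\qquad s=b_0+\langle\ell_\oC,D_\oC a_\oC\rangle .
\]
Hence \eqref{eq:wp} for $W$ bounds $\|(a_\oC,s)\|$ by a fixed multiple of $\|(b_\oC,b_0)\|$.
By continuity, the bound extends to $\theta\in\{0,1\}$.
Now i) holds with $\tilde P=(P_\oC,\pi)$.
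For $0<\theta<1$ we have $\tilde F_{\tilde D}=F_D$ with the above $D$, and ii) follows by continuity.
\end{proof}

Any network obtained by these steps is called a \emph{reduction} of $\Net$.

\subsection{Main Result}

A \emph{weight} is an operator $\Lambda=\diag(\rho_1I,\dots,\rho_mI)$ on $\KK$ with real numbers $\rho_i\neq0$.
Let $D_+\in\DD$ be the orthogonal projection onto the blocks with $\rho_i>0$, let $D_-\coloneqq I-D_+$, and write $F_\pm\coloneqq F_{D_\pm}$.
For a metric $M$, we consider the conditions
\begin{gather}
MR=R^*M,\qquad ML=T^*\Lambda,\qquad\Lambda W=W^*\Lambda,\label{eq:sym}\\
0\le MF_-,\qquad MF_+\le M.\label{eq:ineq}
\end{gather}
We will use the following functions of $D\in\mathcal S$, defined wherever $I-WD$ is invertible:
\[
V\coloneqq(I-WD)^{-1}T,\qquad U\coloneqq(I-W^*D)^{-1}L^*M,\qquad G\coloneqq(I-WD)^{-1}W .
\]
Note that $U^*=ML(I-DW)^{-1}=ML(I+DG)$ and
\begin{equation}\label{eq:diff}
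F_{D'}-F_D=L(I-D'W)^{-1}(D'-D)(I-WD)^{-1}T .
\end{equation}
The derivatives in a direction $E\in\mathcal S$ are
\begin{equation}\label{eq:der}
\partial_E(MF_D)=U^*EV,\qquad\partial_EV=GEV,\qquad\partial_EU=G^*EU .
\end{equation}

\begin{lemma}\label{lem:suff}
If a well-posed network satisfies \eqref{eq:sym} and \eqref{eq:ineq}, then $F_P$ is a proximity operator on $\HH_M$ for every $P\in\PP$.
\end{lemma}

\begin{proof}
As in \cite{H19}, we verify Theorem~\ref{thm:moreau} ii).

1.~By \eqref{eq:sym} we have $(I-W^*D)\Lambda=\Lambda(I-WD)$, and therefore
\begin{equation}\label{eq:UV}
U=\Lambda V,\qquad G^*\Lambda=\Lambda G .
\end{equation}
So $\partial_E(MF_D)=V^*\Lambda EV$.
For $D\in\DD$, both $E=D-D_-$ and $E=D_+-D$ satisfy $\Lambda E\ge0$.
Integration along the segments from $D_-$ to $D$ and from $D$ to $D_+$ yields
\[
0\le MF_-\le MF_D\le MF_+\le M .
\]
By \eqref{eq:secant}, $F_P$ is monotone and nonexpansive on $\HH_M$.

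2.~Let $P_i=\nabla\Phi_i$.
With $a$ and $z$ from \eqref{eq:net}, define
\[
\Psi(x)\coloneqq\tfrac12\langle MRx,x\rangle+\sum_{i=1}^m\rho_i\Phi_i(a_i)-\tfrac12\langle\Lambda Wz,z\rangle .
\]
An increment $h$ of $x$ causes increments $\Delta z=O(\|h\|)$ and $\Delta a=Th+W\Delta z$.
Hence
\[
\Psi(x+h)-\Psi(x)=\langle MRx,h\rangle+\langle\Lambda z,\Delta a-W\Delta z\rangle+O(\|h\|^2)=\langle MF_P(x),h\rangle+O(\|h\|^2).
\]
Thus $F_P$ is the gradient of $\Psi$ in $\HH_M$, and $\Psi$ is convex because $F_P$ is monotone.
\end{proof}

The converse rests on the next lemma.
It shows that a symmetry of the operators $F_D$ on $\HH$ forces a symmetry of the whole network, however large $\KK$ is.

\begin{lemma}\label{lem:nec}
Let $\Net$ be well-posed and reduced, and let $M$ be a metric such that $MF_D$ is self-adjoint for all $D\in\DD$.
Then \eqref{eq:sym} holds for some weight $\Lambda$.
\end{lemma}

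\begin{proof}
Clearly, $MR=MF_0$ is self-adjoint.
The maps $F_D,U,V,G$ are analytic on $\Omega\coloneqq\{D\in\mathcal S:\|W\|\|D\|<1\}$.
An analytic map on $\Omega$ either vanishes identically or is nonzero on a dense open set, as one sees by restricting it to lines.
Since $\DD\cap\Omega$ has interior points, $MF_D$ is self-adjoint on all of $\Omega$.
We write $U_i,V_i\colon\HH\to\KK_i$ for the block rows of $U,V$.
We will use that a nonzero vector of $\KK_j$ can be mapped to any vector of $\KK_j$ by a self-adjoint operator $E$ on $\KK_j$, which we regard as an element of $\mathcal S$.

1.~\emph{No $V_i$ and no $U_i$ vanishes identically.}
Suppose that $C\coloneqq\{i:V_i\equiv0\}$ is nonempty.
For $j\notin C$ and $E$ on $\KK_j$, \eqref{eq:der} gives $G_{Cj}EV_j=0$.
So $G_{Cj}=0$ wherever $V_j\ne0$, and hence everywhere.
At $D=0$ we obtain $T_C=0$ and $W_{C\oC}=0$, so that $C$ is idle, a contradiction.
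The same argument with $U$ and $G^*$ leads to $\mathrm{Out}_C=0$.

Call $i$ \emph{narrow} if $V_i$ has rank at most one on all of $\Omega$, and \emph{wide} otherwise.
For narrow $i,j$, write $i\sim j$ if $V_{\{i,j\}}$ has rank at most one on all of $\Omega$.
Having rank at least two means that some $2\times2$ determinant does not vanish.
So there is a dense open set $\Omega'\subset\Omega$ on which all $U_i,V_i$ are nonzero, $V_i$ has rank at least two for wide $i$,
and narrow nodes satisfy $\Ker(V_i)=\Ker(V_j)$ exactly if $i\sim j$.
In particular, $\sim$ is an equivalence relation.

2.~\emph{On $\Omega'$ we have $\Ker(U_i)=\Ker(V_i)$ for all $i$, and $U_i$ is a multiple of $V_i$ for wide $i$.}
For $e\in\KK_i$ and $E=e\otimes e$, the operator $U^*EV=(U_i^*e)\otimes(V_i^*e)$ is self-adjoint by \eqref{eq:der}.
Thus $U_i^*e=\rho(e)V_i^*e$ with a number $\rho(e)$ whenever $V_i^*e\ne0$, and these $e$ span $\KK_i$.
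For narrow $i$, it follows that $U_i^*$ and $V_i^*$ have the same one-dimensional range.
Let $i$ be wide.
If $V_i^*e$ and $V_i^*e'$ are independent, then considering $e+e'$ gives $\rho(e)=\rho(e')$.
If they are dependent and nonzero, we compare both with a third vector.
So $\rho(e)$ does not depend on $e$.

3.~\emph{Every equivalence class $C$ of narrow nodes is thin.}
Let $X(t)$ be a differentiable curve of operators of rank one.
Then
\begin{equation}\label{eq:tangent}
X'(0)\,\Ker(X(0))\subset\Ran(X(0)).
\end{equation}
Indeed, if $X(0)x=0\neq X(0)y$, then $X(t)x/t$ and $X(t)y$ are linearly dependent, and so are their limits as $t\to0$.

On $\Omega'$, the operators $V_C$ and $U_C$ have rank one and the same kernel.
Fix $D\in\Omega'$ and $j\notin C$.
Since $j$ is wide or belongs to another class, there is $x\in\Ker(V_C)$ with $V_jx\neq0$.
By \eqref{eq:der} and \eqref{eq:tangent}, we get $G_{Cj}EV_jx\in\Ran(V_C)$ for all $E$ on $\KK_j$, that is, $\Ran(G_{Cj})\subset\Ran(V_C)$.
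Hence $\begin{pmatrix}V_C&G_{C\oC}\end{pmatrix}$ has rank one on $\Omega'$.
Letting $D\to0$ shows that $\mathrm{In}_C$ has rank at most one.
By Step~2, the same $x$ satisfies $U_Cx=0\ne U_jx$.
So the same argument applies to $\begin{pmatrix}U_C&(G^*)_{C\oC}\end{pmatrix}$ and shows that $\mathrm{Out}_C$ has rank at most one.
As $C$ is not idle, it is thin.

4.~\emph{Conclusion.}
Since $\Net$ is reduced, each class consists of one node of dimension one.
For such a node, $U_i$ and $V_i$ are functionals with the same kernel.
So on $\Omega'$ we have $U_i=\rho_iV_i$ for every $i$, with nowhere vanishing functions $\rho_i$.
These are smooth, being locally of the form $\langle U_ix,e\rangle/\langle V_ix,e\rangle$.
Differentiation in a direction $E$ on $\KK_j$ gives
\begin{equation}\label{eq:Z}
Z_{ij}EV_j=(\partial_E\rho_i)V_i,\qquad Z_{ij}\coloneqq\rho_j(G^*)_{ij}-\rho_iG_{ij}.
\end{equation}
Suppose that $Z_{ij}\ne0$ at some $D\in\Omega'$.
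The vectors $e$ with $Z_{ij}e\ne0$ and $V_j^*e\ne0$ are dense in $\KK_j$.
For each of them, \eqref{eq:Z} with $E=e\otimes e$ shows that $V_i$ is a multiple of $(Z_{ij}e)\otimes(V_j^*e)$.
Thus $\Ran(V_i^*)$ is a line which contains $\Ran(V_j^*)$.
So $i,j$ are narrow and equivalent, which forces $i=j$ and $\dim\KK_i=1$.
But then $Z_{ii}=0$ by definition, a contradiction.

Hence all $Z_{ij}$ vanish on $\Omega'$, and by \eqref{eq:Z} the $\rho_i$ are constant on a ball in $\Omega'$.
These constants define a weight for which \eqref{eq:UV} holds on that ball, and therefore on $\Omega$.
At $D=0$ this reads $L^*M=\Lambda T$ and $W^*\Lambda=\Lambda W$.
\end{proof}

We can now prove the main theorem.
In ii) and iii), the geometry is allowed to depend on $P$.

\begin{thm}\label{thm:main}
Let $\Net$ be a well-posed network and $\tilde\Net$ any reduction of it.
Then the following are equivalent:
\\ i) There is a metric $M$ such that $F_P$ is a proximity operator on $\HH_M$ for every $P\in\PP$.
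\\ ii) The set of $P\in\PP$ for which $F_P$ is a proximity operator for some metric is not meagre in $\PP$.
\\ iii) The set of $P\in\PP_0$ for which $F_P$ is a proximity operator for some divergence is not meagre in $\PP_0$.
\\ iv) There are a metric $M$ and a weight $\Lambda$ for which $\tilde\Net$ satisfies \eqref{eq:sym} and \eqref{eq:ineq}.
\\ Moreover, the metrics in i) are exactly those in iv).
\end{thm}

\begin{proof}
1.~Fix $M$ and consider the condition
\begin{equation}\label{eq:lin}
0\le MF_D\le M\qquad\text{for all }D\in\DD .
\end{equation}
It follows from i).
If it holds, then it also holds for $\tilde\Net$ by Lemma~\ref{lem:red} ii).
Lemma~\ref{lem:nec} then gives \eqref{eq:sym} for $\tilde\Net$, and \eqref{eq:ineq} is a special case of \eqref{eq:lin}.
Next, iv) implies i) by Lemmas~\ref{lem:suff} and~\ref{lem:red} i).
So i), iv) and \eqref{eq:lin} are equivalent for each fixed $M$.
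By Baire's theorem, i) implies ii) and iii).

2.~Assume that i) fails, so that no metric satisfies \eqref{eq:lin}.
The set $\mathcal M_n\coloneqq\{M:n^{-1}I\le M\le nI\}$ is compact in the weak operator topology, and for each $D$ the condition $0\le MF_D\le M$ defines a closed subset.
Hence finitely many $D$ already exclude all of $\mathcal M_n$, and a countable set $\DD_\infty\subset\DD$ excludes every metric.
By Lemma~\ref{lem:generic}, $\mathcal G\coloneqq\bigcap_{D\in\DD_\infty}\mathcal G_D$ is a dense $G_\delta$ subset of $\PP_0$.

Let $P\in\mathcal G$.
Then $F_P$ is Lipschitz continuous, $F_P(0)=0$ and $(F_P)^t=F_{P^t}$.
By Lemma~\ref{lem:wp}, each $F_D$ with $D\in\DD_\infty$ is the pointwise limit of $(F_P)^{t_k}$ for some $t_k\to0$.
If $F_P$ were a proximity operator for a divergence with metric $M$, then Lemma~\ref{lem:div} would give $0\le MF_D\le M$ for all $D\in\DD_\infty$.
This is impossible, so iii) fails.

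3.~Still assuming that i) fails, consider the map
\[
\KK\times\PP_0\to\PP,\qquad(z,Q)\mapsto P\coloneqq z+Q(\cdot-Wz).
\]
It is a homeomorphism, since by Lemma~\ref{lem:wp} the vector $z$ is recovered continuously as the unique solution of $z=P(Wz)$.
Moreover, $F_P=Lz+F_Q$.
By Step~2, for $P$ in the image of the dense $G_\delta$ set $\KK\times\mathcal G$, the operator $F_P$ is a proximity operator for no metric.
So ii) fails.
\end{proof}

Next we compute the convex function.
The result shows that, after reduction, every network in Theorem~\ref{thm:main} i) is a shrinkage in a coefficient space which does not depend on $P$.

\begin{thm}\label{thm:explicit}
Let a well-posed network satisfy \eqref{eq:sym} and \eqref{eq:ineq}, and let $P_i=\prox_{g_i}$.
Define
\begin{gather*}
B\coloneqq(I-WD_+)^{-1}T,\qquad N\coloneqq|\Lambda|(I-WD_-)^{-1}(I-WD_+),\\
g(w)\coloneqq\sum_{\rho_i>0}\rho_ig_i(w_i)+\sum_{\rho_i<0}|\rho_i|g_i^*(w_i).
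\end{gather*}
Then $N$ is a metric on $\KK$, and the operator
\[
\mathbf T\colon\HH\to\KK_N\oplus\HH\oplus\HH,\qquad\mathbf Tx\coloneqq\bigl(Bx,\,(MF_-)^{1/2}x,\,(M-MF_+)^{1/2}x\bigr),
\]
satisfies $\mathbf T^*\mathbf T=M$ and $F_P=\mathbf T^\dagger\,\prox_{\mathbf g}\,\mathbf T$.
Here $\mathbf g(w,\xi,\eta)\coloneqq g(w)+\iota_{\{0\}}(\eta)$, where $\iota$ denotes the indicator function.
Consequently, $F_P=\prox^M_f$ with
\begin{equation}\label{eq:f}
f(y)=\inf\Bigl\{g(w)+\tfrac12\|w\|_N^2+\tfrac12\|\xi\|^2:\ B^*Nw+(MF_-)^{1/2}\xi=My\Bigr\}-\tfrac12\|y\|_M^2 .
\end{equation}
\end{thm}

\begin{proof}
Let $\Sigma\coloneqq D_+-D_-$, so that $|\Lambda|=\Sigma\Lambda$, and evaluate $U,V,G$ at $D_-$.
For $t\in[0,1]$, the operator
\[
N_t\coloneqq|\Lambda|-t\,\Sigma\Lambda G\Sigma=|\Lambda|(I-WD_-)^{-1}\bigl(I-W((1-t)D_-+tD_+)\bigr)
\]
is self-adjoint by \eqref{eq:UV} and invertible by Lemma~\ref{lem:wp}.
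The minimum of its spectrum is continuous in $t$, never zero, and positive at $t=0$.
So $N=N_1$ is a metric.
Note also that $NB=|\Lambda|V$.

With $a,z$ from \eqref{eq:net}, put $w_i\coloneqq z_i$ if $\rho_i>0$, and $w_i\coloneqq a_i-z_i=\prox_{g_i^*}(a_i)$ if $\rho_i<0$.
Then $|\Lambda|(a-w)\in\partial g(w)$.
Further, $z=D_-a+\Sigma w$, which gives $a=Vx+G\Sigma w$.
Thus $|\Lambda|(a-w)=N(Bx-w)$, that is, $w=\prox^N_g(Bx)$.
Using \eqref{eq:UV} again, we obtain
\begin{equation}\label{eq:normal}
MF_P(x)=MF_-x+ML(I+D_-G)\Sigma w=MF_-x+V^*|\Lambda|w=MF_-x+B^*N\,\prox^N_g(Bx).
\end{equation}
For $P=D_+$ we have $w=a=Bx$, so that $MF_+=MF_-+B^*NB$.
This is the identity $\mathbf T^*\mathbf T=M$.
Since $\prox_{\mathbf g}(w,\xi,\eta)=(\prox^N_gw,\xi,0)$, equation \eqref{eq:normal} says that $F_P=M^{-1}\mathbf T^*\,\prox_{\mathbf g}\,\mathbf T$.
Finally, $k\in\mathbf Ty+\Ker(\mathbf T^*)$ means $\mathbf T^*k=My$, and then $\|k-\mathbf Ty\|^2=\|k\|^2-\|y\|_M^2$.
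So \eqref{eq:f} follows from Theorem~\ref{thm:source}.
\end{proof}

\begin{example}
Let $T$ be injective with closed range and $\dim\HH\ge2$.
Then the following networks with one node are reduced.

a) For $R=0$, $W=0$ and $L=T^\dagger$, condition \eqref{eq:sym} is equivalent to $M=\rho\,T^*T$ with $\rho>0$.
Then $F_-=0$ and $F_+=I$.
So Theorem~\ref{thm:main} contains the main theorem of \cite{H19} and shows that its norm is unique up to a factor.

b) Let $A$ be a metric with $\|T(I-A)T^\dagger\|<1$.
The Plug-and-Play forward-backward iteration for the data term $\frac12\|\cdot-x\|_A^2$, with frame shrinkage as denoiser, has the fixed point
\[
y=T^\dagger\,\Prox\,T\bigl(y-A(y-x)\bigr).
\]
The map $x\mapsto y$ is the network with input operator $TA$, $R=0$, $L=T^\dagger$ and $W=T(I-A)T^\dagger$.
Here $W$ is self-adjoint if and only if $A$ commutes with $T^*T$.
In this case \eqref{eq:sym} holds with $M=AT^*T$ and $\rho=1$, and $F_-=0$, $F_+=I$.
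So $x\mapsto y$ is a proximity operator on $\HH_M$ for every $\Prox$.
If the two operators do not commute, then for generic $\Prox$ it is a proximity operator for no metric.
\end{example}

In finite dimensions, nothing is gained by smooth, strictly convex norms either.

\begin{proposition}\label{prop:norm}
Let $\Net$ be well-posed and $\HH,\KK$ finite dimensional.
Suppose that for each $P$ in a nonmeagre subset of $\PP_0$ there are a smooth, strictly convex norm $|\cdot|$ on $\HH$ and $f\in\Gamma_0(\HH)$ with
$F_P(x)=\argmin_y\{\frac12|x-y|^2+f(y)\}$ for all $x$.
Then the statements of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
1.~By Lemma~\ref{lem:generic}, one such $P$ lies in $\mathcal G_D$ for all $D$ in a countable dense subset of $\DD$.
For its norm, $J\coloneqq\nabla\frac12|\cdot|^2$ is continuous, homogeneous, strictly monotone and bijective.
The set of pairs $(Fx,J(x-Fx))$ is cyclically monotone for $F=F_P$.
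This property passes to dilations and pointwise limits, and hence to all $F_D$, $D\in\DD$.
Write $A=A_D\coloneqq I-F_D$.
By Rockafellar's theorem, $JAx\in\partial f_D(F_Dx)$ for some $f_D\in\Gamma_0(\HH)$ and all $x$.
So $JA$ is the gradient of the convex function $x\mapsto\min_y\{\frac12|x-y|^2+f_D(y)\}$.

For $v\in\Ker(A)$, monotonicity gives $\langle JAx,x+tv\rangle\ge0$ for all $t\in\R$, so that $J(\Ran(A))\subset\Ker(A)^\perp$.
Since $\langle Ju,u\rangle=|u|^2$, it follows that $\HH$ is the direct sum of $\Ran(A)$ and $\Ker(A)$.
If $u\in\Ran(A)$, $v\in\Ker(A)$ and $J(u+v)\perp\Ker(A)$, then $\langle J(u+v)-Ju,v\rangle=0$, and so $v=0$.
Thus $J(\Ran(A))=\Ker(A)^\perp$, and the range and kernel of $A$ determine each other.

2.~Take a ball in $\DD$ on which $A_D$ has maximal rank, and let $X,Y$ be the range and kernel at its center.
Each point of the ball is reached from the center by finitely many rank-one changes within the ball.
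By \eqref{eq:diff}, each of them changes $A_D$ by an operator of rank at most one.
As the rank stays the same, the range or the kernel is preserved, and so both are.
By analyticity, $\Ran(A_D)\subset X$ and $A_DY=\{0\}$ for all $D\in\DD$.
For the dense set of $D$ with maximal rank, $A_D$ is bijective on $X$.

3.~For $u\in X$, let $\bar J(u)$ be the mean of $J(u+\xi)$ for a standard Gaussian vector $\xi$ in $X$.
Then $\bar J$ is smooth, and $[u,v]\coloneqq\langle\bar J'(0)u,v\rangle$ is symmetric on $X$, being a Hessian.
It is positive definite, because $[u,u]$ is the mean of $\langle J\xi,u\rangle\langle\xi,u\rangle$ and $J$ is strictly monotone.
Let $A=A_D$ have maximal rank.
Every $\xi\in X$ lies in $\Ran(A)$, so by Step~1 the map $x\mapsto J(Ax+\xi)$ is a gradient and $\langle J(Ax+\xi)-J\xi,x-Ax\rangle\ge0$.
Averaging over $\xi$ and differentiating at $0$ gives $[Au,v]=[u,Av]$ and $[Au,u-Au]\ge0$ on $X$.
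Extend $[\cdot,\cdot]$ to an inner product $\langle M\cdot,\cdot\rangle$ on $\HH$ which makes $X$ and $Y$ orthogonal.
Then $0\le MA_D\le M$ for a dense set of $D$, which proves \eqref{eq:lin}.
\end{proof}

\subsection{Frame Soft Shrinkage with Feedback}

Now let all nodes be scalar, $\KK=\R^m$, and let $S_\lambda\coloneqq\prox_{\lambda\|\cdot\|_1}$ be the soft shrinkage with a fixed threshold $\lambda>0$.
Its shifts already decide the question for all of $\PP$.

\begin{proposition}\label{prop:soft}
Let $\Net$ be well-posed with scalar nodes, and let $M$ be a metric.
If $F_P$ is a proximity operator on $\HH_M$ for all $P=S_\lambda(\cdot+b)$, $b\in\R^m$, then it is one for all $P\in\PP$.
\end{proposition}

\begin{proof}
Let $D\in\DD$ have diagonal entries in $\{0,1\}$.
Put $u_i\coloneqq2\lambda D_{ii}$, $z\coloneqq S_\lambda u$ and $b\coloneqq u-Wz$.
Then $z$ solves \eqref{eq:net} for $x=0$, and $S_\lambda$ is affine with derivative $D$ near $u$.
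So $F_P(x)=F_P(0)+F_Dx$ for small $x$, which implies $0\le MF_D\le M$.

Next, let $D\in\DD$ be arbitrary with $D_{ii}=0$, and let $e_i$ be the $i$-th unit vector.
By \eqref{eq:diff} and the Sherman--Morrison formula,
\[
MF_{D+te_i\otimes e_i}=MF_D+\frac{t}{1-tG_{ii}}\,U_i^*V_i,\qquad t\in[0,1].
\]
By well-posedness, the denominator does not vanish, so the coefficient is increasing in $t$.
Hence the left-hand side is a convex combination of its values at $t=0$ and $t=1$.
Treating one node after the other, we obtain \eqref{eq:lin}, and Step~1 of the proof of Theorem~\ref{thm:main} gives the claim.
\end{proof}

\begin{corollary}\label{cor:soft}
Let $T\in\R^{m\times d}$ have nonzero, pairwise non-parallel rows, let $L\in\R^{d\times m}$ have no zero column, and let $W\in\R^{m\times m}$ satisfy \eqref{eq:wp}.
The map
\[
x\mapsto Lz,\qquad z=S_\lambda(Tx+Wz+b),
\]
is a proximity operator on $\R^d_M$ for all $b\in\R^m$ if and only if there is a positive diagonal matrix $\Lambda$ such that
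\[
\Lambda W=W^\tT\Lambda,\qquad ML=T^\tT\Lambda,\qquad T^\tT\Lambda(I-W)^{-1}T\le M .
\]
In this case, it is the proximity operator of
\[
f(y)=\inf_{Lw=y}\Bigl\{\lambda\|\Lambda w\|_1-\langle\Lambda b,w\rangle+\tfrac12\langle\Lambda(I-W)w,w\rangle\Bigr\}-\tfrac12\|y\|_M^2 .
\]
\end{corollary}

\begin{proof}
The network is reduced, and $R=0$.
By Proposition~\ref{prop:soft} and Theorem~\ref{thm:main}, the property in question is equivalent to \eqref{eq:sym} and \eqref{eq:ineq}.
If these hold, then $MF_D\ge0=MF_0$ on $\DD$.
So the derivative $\rho_iT_i^\tT T_i$ of $MF_D$ at $0$ in the direction $e_i\otimes e_i$ is positive semidefinite, and $\rho_i>0$.
For positive weights, $F_-=0$ and $F_+=L(I-W)^{-1}T$, which gives the stated conditions.
The formula is \eqref{eq:f} with $g_i(s)=\lambda|s|-b_is$, $N=\Lambda(I-W)$ and $B^*N=ML$.
\end{proof}

\begin{example}
We consider two coupled shrinkages,
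\[
z_1=S_\lambda(x_1+\mu z_2+b_1),\qquad z_2=S_\lambda(x_2+\nu z_1+b_2),\qquad\mu\nu<1 .
\]
Here $T=I$ and $W=\bigl(\begin{smallmatrix}0&\mu\\\nu&0\end{smallmatrix}\bigr)$.
The network is well-posed, since $\det(I-WD)=1-\mu\nu D_{11}D_{22}>0$.

First, take the output $(I-W)z$, which reconstructs $x$ if $\lambda=0$ and $b=0$.
Corollary~\ref{cor:soft} asks for positive weights with $\rho_1\mu=\rho_2\nu$.
So a metric for all $b$ exists if and only if $\mu\nu>0$ or $\mu=\nu=0$.
In this case we get, with $f$ computed for $b=0$,
\[
M=\frac1{1-\mu\nu}\begin{pmatrix}\rho_1&\rho_1\mu\\\rho_2\nu&\rho_2\end{pmatrix},\qquad f(y)=\lambda\|My\|_1 .
\]

Now let $\nu=-\mu$ and take the output $(z_1,x_2-z_2)$, that is, $R=\diag(0,1)$ and $L=\diag(1,-1)$.
Then \eqref{eq:sym} holds with $M=I$ and the indefinite weight $\Lambda=\diag(1,-1)$, and $F_-=0$, $F_+=I$.
So this map is a Euclidean proximity operator, however strong the coupling $\mu$ is.
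We have $By=(y_1,y_2-\mu y_1)$ and $B^\tT NB=I$.
For $b=0$, formula \eqref{eq:f} becomes
\[
f(y)=\lambda|y_1|+\iota_{[-\lambda,\lambda]}(y_2-\mu y_1).
\]
\end{example}

\begin{thebibliography}{99}
\small
\bibitem{Bar} S.~Bartz, H.~H. Bauschke, J.~M. Borwein, S.~Reich, and X.~Wang.
Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative.
\emph{Nonlinear Anal.}, 66:1198--1223, 2007.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{BSW} H.~H. Bauschke, J.~Schaad, and X.~Wang.
On Douglas--Rachford operators that fail to be proximal mappings.
\emph{Math. Program.}, 168:55--61, 2018.

\bibitem{BM} R.~K. Brayton and J.~K. Moser.
A theory of nonlinear networks I. \emph{Quart. Appl. Math.}, 22:1--33, 1964.

\bibitem{BuC} M.~N. B\`ui and P.~L. Combettes.
Integral resolvent and proximal mixtures. arXiv:2311.04790, 2023.

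\bibitem{C18} P.~L. Combettes.
Monotone operator theory in convex optimization. \emph{Math. Program.}, 170:177--206, 2018. arXiv:1802.02694.

\bibitem{C23} P.~L. Combettes.
Resolvent and proximal compositions. \emph{Set-Valued Var. Anal.}, 31, 2023.

\bibitem{EG} L.~El~Ghaoui, F.~Gu, B.~Travacca, A.~Askari, and A.~Y. Tsai.
Implicit deep learning. \emph{SIAM J. Math. Data Sci.}, 3:930--958, 2021.

\bibitem{GP} J.~A. Geppert and G.~Plonka.
Frame soft shrinkage operators are proximity operators. arXiv:1910.01820, 2019.

\bibitem{H20} M.~Hasannasab, J.~Hertrich, S.~Neumayer, G.~Plonka, S.~Setzer, and G.~Steidl.
Parseval proximal neural networks. \emph{J. Fourier Anal. Appl.}, 26, 2020. arXiv:1912.10480.

\bibitem{H19} M.~Hasannasab, S.~Neumayer, G.~Plonka, S.~Setzer, G.~Steidl, and J.~Geppert.
Frame soft shrinkage as proximity operator. arXiv:1910.02843, 2019.

\bibitem{Hop} J.~J. Hopfield.
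Neurons with graded response have collective computational properties like those of two-state neurons.
\emph{Proc. Natl. Acad. Sci. USA}, 81:3088--3092, 1984.

\bibitem{Loe} R.~Loewy.
Principal minors and diagonal similarity of matrices. \emph{Linear Algebra Appl.}, 78:23--64, 1986.

\bibitem{Mor} J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{PW} C.~Planiden and X.~Wang.
Most convex functions have unique minimizers. arXiv:1410.1078, 2014.

\bibitem{RWM} M.~Revay, R.~Wang, and I.~R. Manchester.
Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.

\bibitem{Sar} S.~Saremi.
On approximating $\nabla f$ with neural networks. arXiv:1910.12744, 2019.

\bibitem{Wil} J.~C. Willems.
Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates.
\emph{Arch. Rational Mech. Anal.}, 45:352--393, 1972.

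\bibitem{WK} E.~Winston and J.~Z. Kolter.
Monotone operator equilibrium networks. arXiv:2006.08591, 2020.

\bibitem{Xie} X.~Xie, Q.~Wang, Z.~Ling, X.~Li, Y.~Wang, G.~Liu, and Z.~Lin.
Optimization induced equilibrium networks. arXiv:2105.13228, 2021.
\end{thebibliography}
\end{document}
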